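# Separate and Joint Quantization for Gromov-Wasserstein Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalable Gromov-Wasserstein (GW) methods such as quantized GW summarize each metric space on its own and then match the summaries. Their guarantees require the spaces to cluster well. We determine what is possible with no geometric assumption. For $N$-point spaces of unit diameter, independently computed summaries of $\Theta(N^{3/2}\sqrt{\log N}/\varepsilon)$ bits are necessary and sufficient to recover a matching with excess loss $\varepsilon$. The lower bound holds for every summarizing algorithm, and it shows that about $\sqrt N$ random representatives are optimal up to logarithmic factors. The barrier disappears when the two spaces are examined jointly. We prove that $N\cdot\mathrm{poly}(\log N/\varepsilon)$ adaptively chosen distances determine the GW loss of every coupling simultaneously, to within $\varepsilon$.

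## 1 Introduction

Point clouds, meshes and networks can all be encoded by a matrix of pairwise distances and a weight on each point. The Gromov-Wasserstein (GW) framework [13] compares two such *metric measure (mm) spaces* by searching for a soft correspondence that distorts distances as little as possible. On $N$ points the input has about $N^2$ entries, which at large scale are too many to store or even to compute. A scalable method has to work from a summary.

The quantized GW (qGW) algorithm of Chowdhury, Miller and Needham [8] summarizes each space by a partition with $m$ representatives. With $m\approx N^{1/3}$, its cost is nearly linear. Its error bounds are useful when the blocks have small diameter. As its authors point out, this is unlikely for high-dimensional point clouds and small-world graphs. This leaves a basic question: *does a nearly linear amount of information suffice to match two arbitrary metric spaces?* We show that the answer depends on whether the spaces are summarized separately or jointly. Our main contributions are:

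1. we determine, up to constant factors, the size of separately computed summaries needed for GW matching, namely $N^{3/2}\sqrt{\log N}/\varepsilon$ bits (Theorem 1);
2. we deduce that about $\sqrt N$ representatives are necessary under any partitioning rule, and that this many random ones suffice (Corollary 2);
3. we give a joint algorithm that evaluates $N\cdot\mathrm{poly}(\log N/\varepsilon)$ distances and approximates the entire GW loss function (Theorem 3);
4. we obtain the same bound for fused and constrained GW problems, and for the edit distance between two unknown graphs (Corollary 6).

These results count bits stored and distances evaluated. They do not give fast running times.

## 2 Quantization for GW Matching: Theory and Computation

### 2.1 Matchings Between Metric Measure Spaces

**Gromov-Wasserstein Distance.** Let $(X,d_X,\mu_X)$ and $(Y,d_Y,\mu_Y)$ be mm-spaces with at most $N$ points, scaled so that both diameters are at most $1$. The *GW loss* of a coupling $\mu$ of $\mu_X$ and $\mu_Y$ is
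$$\mathrm{GW}(\mu)=\sum_{x,y,x',y'}\big(d_X(x,x')-d_Y(y,y')\big)^2\mu(x,y)\mu(x',y'),$$
and $d_{\mathrm{GW}}(X,Y)^2$ is its minimum. An *$\varepsilon$-matching* is a coupling with $\mathrm{GW}(\mu)\le d_{\mathrm{GW}}(X,Y)^2+\varepsilon$. We assume $\varepsilon\le1/2$ and write $\mathrm{poly}$ for any quantity bounded by $(\log N/\varepsilon)^{O(1)}$, with absolute constants.

**Separate Quantization.** A *separate scheme* consists of two encoders and a decoder. The encoders map $X$ and $Y$ to strings of $s_X\ge1$ and $s_Y\ge1$ bits. Each sees the whole of its own space, has unlimited computing power, and uses its own independent randomness. The decoder maps the two strings to a coupling. The scheme is *$\varepsilon$-accurate* if, on every pair of inputs, it returns an $\varepsilon$-matching with probability at least $2/3$.

The qGW algorithm is a separate scheme, whether its partitions come from random Voronoi cells, $k$-means or community detection. So is any method that matches per-point descriptors computed by a fixed rule.

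**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds for $N$-point spaces with uniform measures and $C\sqrt{\log N/N}\le\varepsilon\le1/80$.*

*(a) Every $\varepsilon$-accurate separate scheme satisfies $s_Xs_Y\ge cN^3\log N/\varepsilon^2$, even if all nonzero distances lie in $\{1/2,1\}$.*

*(b) There is an $\varepsilon$-accurate separate scheme with $s_X=s_Y=O(N^{3/2}\sqrt{\log N}/\varepsilon)$.*

The substance is part (a), whose argument is described in Section 3. Full proofs are in the appendix.

**Corollary 2.** *In the setting of Theorem 1, suppose each summary consists of a partition, $m$ representatives, and the distances from all points to all representatives. Then $\varepsilon$-accuracy requires $m=\Omega(\sqrt{N\log N}/\varepsilon)$. It is achieved by $\sqrt N\cdot\mathrm{poly}$ random representatives and a suitable decoder.*

Thus no choice of partitions or of solver makes qGW with $m=N^{1/3}$ accurate on general spaces.

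**Joint Quantization.** A *joint scheme* knows $\mu_X$ and $\mu_Y$ and queries individual distances. Answers from one space may guide queries to the other.

**Theorem 3.** *There is a joint scheme that makes $N\cdot\mathrm{poly}$ queries and outputs a function $\widehat{\mathrm{GW}}$ such that, with probability at least $2/3$,*
$$|\widehat{\mathrm{GW}}(\mu)-\mathrm{GW}(\mu)|\le\varepsilon\qquad\text{for every coupling }\mu.$$
*For $\varepsilon\le1/160$, every such scheme needs $\Omega(N\log N)$ queries.*

### 2.2 The Joint Quantization Algorithm

The algorithm is repeatedly applied to its own prediction error, so we need a vector-valued setting. Let $|X|=|Y|=N$, with uniform measures. Let $a$ and $b$ be symmetric arrays on $X\times X$ and $Y\times Y$ with values in the unit ball of a Hilbert space. A query reveals one entry. For signed measures $\sigma,\tau$ on $X\times Y$, put
$$C_\sigma(x',y')=\sum_{x,y}\sigma(x,y)\langle a(x,x'),b(y,y')\rangle,\qquad F(\sigma,\tau)=\sum_{x',y'}\tau(x',y')C_\sigma(x',y').$$
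The form $F$ is symmetric and bilinear, and $\mathrm{GW}(\mu)=4F(\mu,\mu)$ for suitable arrays.

The first ingredient says that a Gram matrix can be learned from few corrections.

**Lemma 4.** *Let $I,I'$ be disjoint finite sets and $n=|I|+|I'|$. Let $G=(\langle v_e,v_f\rangle)_{e\in I,f\in I'}$ for unknown vectors in the unit ball. Fix $w>0$ and $\zeta\in(0,1]$. Call a matrix $W$ a witness against $\widehat G$ if its absolute row and column sums are at most $1$ and*
$$\sum_{e,f}|W_{ef}|\le w,\qquad \langle W,G-\widehat G\rangle\ge\zeta w.$$
*There is a learner that maintains a matrix $\widehat G$ of inner products of unit vectors, updates it on receiving a witness, and can receive at most $2n\ln n/(\zeta^2w)$ witnesses.*

The second ingredient finds witnesses. It is the main step.

**Proposition 5.** *There are $L=\mathrm{poly}$ and a procedure using $N\cdot\mathrm{poly}$ queries that either reports failure or returns a sign $\varsigma$ and nonnegative measures $\gamma,\pi$ on $X\times Y$ of mass at most $1$. With high probability, both of the following hold.*

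*(i) Any returned pair satisfies $\varsigma F(\gamma,\pi)\ge\varepsilon/2$, and all its marginals are pointwise at most $L/N$.*

*(ii) The procedure does not fail if some coupling has $|F(\mu,\mu)|\ge\varepsilon$.*

The algorithm repeats three steps.

1. **Predict:** Obtain a form $\widehat F$ from the learner of Lemma 4.
2. **Search:** Apply Proposition 5 to $(F-\widehat F)/2$. If it fails, output $\widehat F$.
3. **Update:** Otherwise, give the learner a multiple of $\gamma\otimes\pi$ as a witness.

**Query Complexity.** Lemma 4 limits the loop to $\mathrm{poly}$ iterations, so the issue is the cost of the search. Guessing the partners of a few random points gives $\exp(\mathrm{poly})$ candidate alignments, one of which is right. Checking a candidate costs about $N$ queries, so we cannot check them all.

A wrong candidate can look good by sending many points of one space into a small subset of the other. We remove this concentration at each dyadic scale. Concentration on sets of size $r$ can be inspected with about $r$ queries per candidate. A second use of Lemma 4 shows that, after about $N/r$ inspections, we can predict the behaviour of most other candidates at that scale. Each scale therefore costs about $N$ queries.

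### 2.3 Fused and Constrained Problems

Because Theorem 3 is uniform over couplings, constraints and penalties can be chosen after all queries have been made. The following is immediate.

**Corollary 6.** *On the success event of Theorem 3, for every nonempty set $\mathcal A$ of couplings and every function $\Omega$ bounded below on $\mathcal A$,*
$$\Big|\inf_{\mathcal A}(\widehat{\mathrm{GW}}+\Omega)-\inf_{\mathcal A}(\mathrm{GW}+\Omega)\Big|\le\varepsilon.$$
*Every minimizer of the first problem is $2\varepsilon$-optimal for the second.*

One set of queries thus handles GW, the qGW distance for all pairs of partitions, entropic GW, and fused GW [21] with any given feature costs. The proof never uses the triangle inequality. Applied to adjacency matrices, with $\mathcal A$ the permutations, it estimates the edit distance of two unknown graphs within $\varepsilon N^2$ using $N\cdot\mathrm{poly}$ queries.

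### 2.4 Related Work

Partitioning underlies the solvers of [6, 8, 22], and low-rank structure underlies that of [18]. Mémoli, Sidiropoulos and Singhal [14] and Beier and Eckstein [5] study how well a smaller space approximates a given one. We allow arbitrary summaries and ask only that they preserve matchings.

Separate schemes are private-coin simultaneous message protocols. The classical bounds for equality [3, 16] say that the product of the message lengths is at least of the order of the input length, which here is $N^2$. Theorem 1(a) is larger by a factor $N\log N/\varepsilon^2$. Its proof uses the information bottleneck functional [19], Marton's transport inequality [12] and strong data processing [1]. Part (b) combines birthday sampling, as in [10], with Newman's reduction of randomness [15].

The closest predecessors of Theorem 3 are in property testing. For distinguishing two unknown isomorphic graphs from graphs that are far apart, Fischer and Matsliah [10] proved query bounds $\Omega(N)$ and $\widetilde O(N^{5/4})$. Onak and Sun [17] improved the upper bound to $N2^{O(\sqrt{\log N})}$. Chakraborty et al. [7] estimate edit distance with $\widetilde O(N)$ queries when one graph is known in full. Corollary 6 achieves this bound when neither is known, and so also improves [17].

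Guessing the partners of a random sample is due to Arora, Frieze and Kaplan [2]; see [9] for a recent refinement. Those algorithms have access to the whole input. Lemma 4 is a form of matrix multiplicative weights [20], close to the online matrix prediction bounds of [11].

## 3 Theoretical Lower Bounds

**Perturbations That Defeat an Encoder.** The obvious random instances do not prove Theorem 1(a). Isomorphic spaces can be matched from canonical orderings, which take $O(N\log N)$ bits. Independently perturbed copies of a random graph can, in suitable regimes, be aligned through subgraph statistics [4]. We therefore tailor a small perturbation to the encoder. It erases what the encoder reports consistently, and what remains is no more useful than a random sample of entries.

Information is measured in bits, and $d_H$ is Hamming distance. A *$\rho$-correlated copy* of a sign vector is obtained by multiplying its entries by independent signs of mean $\rho$.

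**Lemma 7.** *Let $A$ be uniform on $\{\pm1\}^D$, let $M$ be an $s$-bit randomized function of $A$, and let $\delta>0$. One can generate from $A$, independently of the coins of $M$, a uniform vector $A'$ with $\mathbb E\,d_H(A,A')\le\delta D$ and the following property. Let $A''$ be a $\rho$-correlated copy of $A'$, let $h$ be an independent finite random variable, and let $M'$ be an $s'$-bit function of $(A'',h)$ and fresh coins. Then*
$$I(M;h,M')\le\frac{\rho^2ss'}{\delta^2D}+1.$$

**The Hard Spaces.** Take $D=\binom N2$ and regard sign vectors as symmetric matrices with zero diagonal. Such a matrix $A$ defines a metric by $d_A(x,x')=(3+A(x,x'))/4$ for $x\ne x'$. Let $h$ be a uniform permutation and define $B(hx,hx')=A''(x,x')$. The *overlap* of a coupling $\mu$ is $\omega(\mu)=\sum_x\mu(x,hx)$.

**Lemma 8.** *Let $\varepsilon$ be as in Theorem 1, $\rho=80\varepsilon$ and $\delta\le1/400$. Let $A$ be uniform and let $A'$ be coupled to it in any way.*

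*(i) Outside an event of probability $1/10$, if $d_H(A,A')\le10\delta D$, then every $\varepsilon$-matching of $d_A$ and $d_B$ has overlap at least $2/3$.*

*(ii) If a coupling computed from data $\mathcal D$ has overlap at least $2/3$ with probability at least $1/2$, then $I(h;\mathcal D)=\Omega(N\log N)$.*

Lemma 8 says that the summaries must reveal $\Omega(N\log N)$ bits about $h$. Lemma 7 implies that they reveal $O(1+\varepsilon^2s_Xs_Y/N^2)$ bits.

For $\varepsilon=1/80$, the proof gives $s_Xs_Y=\Omega(\delta^2N^3\log N)$ even under the promise $d_{\mathrm{GW}}^2\le3\delta$. So the barrier already applies to matching a space with a slightly perturbed, permuted copy of itself.

## 4 Discussion

High dimension does not prevent GW matching from a nearly linear number of distances. The obstruction is the decision to quantize each space before looking at the other, which costs a factor of about $\sqrt N$.

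Three limitations remain. First, the joint algorithm enumerates quasi-polynomially many candidates, and its queries are not confined to a few rows of the distance matrices. Second, Theorem 1 concerns matchings, and we do not know the optimal summary size for estimating only the value $d_{\mathrm{GW}}$. Third, the hard input depends on the encoder. The lower bound therefore covers fixed seeds and pretrained codebooks, but not a shared random seed drawn independently of the input.

## A Proofs

We identify a permutation with the uniform measure on its graph. By Birkhoff's theorem, every coupling of uniform measures on $N$ points is a convex combination of permutations.

### A.1 Proof of Lemma 7

We use two published inequalities.

- **Transport [12].** Any law $P$ on $\{\pm1\}^D$ can be coupled with the uniform law at expected Hamming distance at most $\sqrt{D\cdot\mathrm{KL}(P\|\mathrm{unif})}$.
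- **Strong data processing [1].** If $A'$ is uniform, $A''$ is a $\rho$-correlated copy, and $A'\to A''\to U$ is a Markov chain, then $I(A';U)\le\rho^2I(A'';U)$.

Set $\lambda=s/(\delta^2D)$. Consider all finite random variables $Z$ generated from $A$ independently of the coins of $M$. The supremum of
$$I(M;Z)-\lambda I(A;Z)$$
lies in $[0,s]$. Choose $Z$ whose value is nonnegative and within $1$ of the supremum. Nonnegativity gives $I(A;Z)\le s/\lambda=\delta^2D$. For any $U$ such that $(Z,U)$ is in the same class, comparing $Z$ with $(Z,U)$ gives
$$I(M;U\mid Z)\le\lambda I(A;U\mid Z)+1.\tag{1}$$

For each value $z$, apply the transport inequality to the law of $A$ given $Z=z$. Use these couplings to generate $A'$. Then $A'$ is uniform and independent of $Z$. By Jensen's inequality, $\mathbb E\,d_H(A,A')\le\sqrt{D\,I(A;Z)}\le\delta D$.

For each fixed value of $h$, we have a Markov chain $(A,Z)\to A'\to A''\to M'$. Hence
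$$I(A;M'\mid Z,h)\le I(A';M'\mid h)\le\rho^2s'.$$
Apply (1) with $U=M'$ for each value of $h$ and average. This gives $I(M;M'\mid Z,h)\le\lambda\rho^2s'+1$. Finally, $Z$ is independent of $(h,M')$, and $h$ is independent of $(M,Z)$. Therefore
$$I(M;h,M')\le I(M,Z;h,M')=I(M;M'\mid Z,h)\le\lambda\rho^2s'+1.\qquad\square$$

### A.2 Proof of Lemma 8

(i) Relabel the second space so that $h$ is the identity. For permutations $P,Q$ and a matrix $H$, let
$$\Phi_H(P,Q)=N^{-2}\sum_{x,x'}A(x,x')H(Px,Qx'),$$
extended bilinearly to couplings.

A term of $\Phi_A$ has nonzero mean only if $\{Px,Qx'\}=\{x,x'\}$. Thus $\mathbb E\,\Phi_A(P,Q)\le\omega(P)\omega(Q)+1/N$. Flipping one of the $D$ signs changes $\Phi_A$ by at most $8/N^2$. By McDiarmid's inequality, an upward deviation of $\varepsilon$ has probability at most $e^{-\varepsilon^2N^2/16}$.

Given $(A,A')$, Hoeffding's inequality shows that $|\Phi_{A''}(P,Q)-\rho\Phi_{A'}(P,Q)|\le\varepsilon$ except with probability $2e^{-\varepsilon^2N^2/4}$. For large $C$, both estimates hold for all $(N!)^2$ pairs with probability at least $9/10$.

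If $d_H(A,A')\le10\delta D$, then $|\Phi_{A'}-\Phi_A|\le20\delta$. By bilinearity, every coupling $\mu$ then satisfies
$$\Phi_{A''}(\mu,\mu)\le\rho\big(\omega(\mu)^2+1/N+\varepsilon+20\delta\big)+\varepsilon,$$
while
$$\Phi_{A''}(\mathrm{id},\mathrm{id})\ge\rho(1-1/N-20\delta)-\varepsilon.$$

The terms with $x=x'$ or $y=y'$ carry mass at most $2/N$, so
$$\big|\mathrm{GW}(\mu)-\tfrac18\big(1-1/N-\Phi_{A''}(\mu,\mu)\big)\big|\le2/N.$$
As $32/N\le\varepsilon$, an $\varepsilon$-matching has $\Phi_{A''}(\mu,\mu)\ge\Phi_{A''}(\mathrm{id},\mathrm{id})-9\varepsilon$. Combining these bounds,
$$\omega(\mu)^2\ge1-40\delta-2/N-\varepsilon-11\varepsilon/\rho>4/9.$$

(ii) Fix $\mu$ and put $t=\lceil N/3\rceil$. Each $x$ has at most one $y$ with $N\mu(x,y)>1/2$. Overlap $2/3$ forces $hx$ to be that point for at least $t$ values of $x$. For an independent uniform $h$, this has probability at most $\binom Nt(N-t)!/N!=1/t!$. Apply data processing to the indicator of this event, comparing the joint law of $(h,\mathcal D)$ with the product of its marginals. This yields $I(h;\mathcal D)\ge\frac12\log_2t!-1$. $\square$

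### A.3 Proof of Theorem 1

(a) Let $M$ be the summary of $d_A$. Construct $A'$ by Lemma 7 with $\delta=1/400$, and construct $B$ with $\rho=80\varepsilon$. Let $M'$ be the summary of $d_B$.

By Markov's inequality, $d_H(A,A')\le10\delta D$ with probability at least $9/10$. The coins of the scheme are independent of $(A,A',A'',h)$. By Lemma 8(i), its output therefore has overlap at least $2/3$ with probability at least $\frac9{10}\cdot\frac23-\frac1{10}=\frac12$.

Given $h$, the matrix $B$ is uniform, so $I(h;M')=0$. Lemmas 8(ii) and 7 now give
$$\Omega(N\log N)\le I(h;M,M')=I(h;M\mid M')\le I(M;h,M')\le\frac{(80\varepsilon)^2s_Xs_Y}{\delta^2D}+1.$$

(b) Let $F_0$ be the form $F$ for the scalar arrays $d_X,d_Y$. Then $\mathrm{GW}(\mu)+2F_0(\mu,\mu)$ does not depend on $\mu$. Round all distances down to multiples of $\varepsilon/20$, which changes $F_0$ on couplings by at most $\varepsilon/10$.

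Suppose first that the decoder can see both encoders' coins. Each encoder selects each ordered pair independently with probability $p=C'\sqrt{\log N/N}/\varepsilon$. For each selected pair it sends an independent bit whose mean is the distance. It gives up if more than $2pN^2$ pairs are selected. The decoder assigns bit $0$ to unselected pairs.

For permutations $P,Q$, multiply the bits at $(x,x')$ and $(Px,Qx')$ and sum over $(x,x')$. This is a sum of independent Bernoulli variables with total mean $p^2N^2F_0(P,Q)$. After division by $p^2N^2$, it is within $\varepsilon/10$ of $F_0(P,Q)$ except with probability $2e^{-\varepsilon^2p^2N^2/300}$. For large $C'$, with probability at least $9/10$ neither encoder gives up and this holds for all $P,Q$, hence for all pairs of couplings. Maximizing the estimate of $F_0(\mu,\mu)$ then gives an $\varepsilon$-matching.

To communicate the coins, draw a list of $N^3$ coin strings for each encoder. For a fixed input pair, McDiarmid's inequality shows that the failure rate over the product of the lists exceeds $1/3$ with probability $e^{-\Omega(N^3)}$. There are only $e^{O(N^2\log N)}$ rounded input pairs, so some two lists work for all of them. Fix these lists. Each encoder picks an index privately and sends it, using $O(\log N)$ more bits. $\square$

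### A.4 Proof of Lemma 4

Let $\Gamma$ be the full $n\times n$ Gram matrix with its diagonal raised to $1$. It is positive semidefinite. For symmetric $H$, define
$$\Psi(H)=\min_{D\text{ diagonal}}\big(\operatorname{tr}e^{H-D}+\operatorname{tr}D\big).$$
The minimum exists because $\operatorname{tr}e^{H-D}\ge\sum_ie^{H_{ii}-D_{ii}}$. At a minimizer, $\widehat\Gamma=e^{H-D}$ has unit diagonal. The learner starts at $H=0$ and predicts the $I\times I'$ block of $\widehat\Gamma$.

Klein's inequality states that $\operatorname{tr}e^K\ge\langle K,\Gamma\rangle+\operatorname{tr}\Gamma-\operatorname{tr}(\Gamma\ln\Gamma)$ for symmetric $K$. So the potential $\Psi(H)-\langle H,\Gamma\rangle$, which starts at $n$, is always at least $n-n\ln n$.

Given a witness, let $\overline W=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}$ and add $t\overline W$ to $H$, where $t=\zeta/2$. Let $r_e\le1$ be the absolute row sums of $\overline W$. Cauchy–Schwarz gives $\overline W^2\preceq\operatorname{diag}(r_e)$, and $\sum r_e\le2w$. By the Golden–Thompson inequality and the bound $e^u\le1+u+u^2$ for $|u|\le1$,
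$$\Psi(H+t\overline W)\le\operatorname{tr}\big(\widehat\Gamma e^{t\overline W}\big)+\operatorname{tr}D\le\Psi(H)+t\langle\overline W,\widehat\Gamma\rangle+2t^2w.$$
The potential falls by at least $2t\zeta w-2t^2w=\zeta^2w/2$. $\square$

### A.5 Proof of Proposition 5

**Conventions.** We may assume $N\ge(\log N/\varepsilon)^{C_0}$ for a large constant $C_0$, since otherwise all entries can be queried. Every occurrence of $\mathrm{poly}$ is then at most $N$. Sample sizes are chosen so that each random step, including its union bounds, fails with probability at most $N^{-3}$. There are $\mathrm{poly}$ such steps here and in A.6, and we argue on the event that none fails. The algorithm aborts if it exceeds its query budget.

Set
$$\ell=\lceil\log_2N\rceil,\quad \eta=\frac{\varepsilon}{20\ell},\quad T=\Big\lceil\frac{8\ell^2}{\eta^2}\Big\rceil+1,\quad \Lambda=\frac{T\eta}2,$$
$$\theta=\frac1{8\Lambda},\quad \alpha=\frac{\theta}{11\ell},\quad R=\frac{7\Lambda}{\alpha},\quad K=\frac{220(2R+\ell)}{\alpha}.$$
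Note that $\alpha\le\theta\le\eta/4$. Let $J$ be the largest integer with $2^JK\le\alpha N/4$, so that $2\le J<\ell$. A sample size $k=\mathrm{poly}$ is fixed below.

**Kernels.** A *landmark* is a point whose whole row has been queried. A *forward anchor set* is the uniform measure on a list of at most $k$ pairs in $X\times Y$ whose first coordinates are landmarks. A *backward kernel* is a probability measure $\kappa$ on $X\times Y$ with uniform $Y$-marginal and conditional laws
$$\kappa(x\mid y)\propto\exp\big(E(x,y)-\varphi(x)\big),\qquad E=\sum_tc_tC_{S_t}.\tag{2}$$
Here there are at most $T$ forward anchor sets $S_t$, $\sum|c_t|\le\Lambda$, and $\varphi:X\to[0,6\Lambda/\alpha]$ is known. The *target marginal* $\nu$ of $\kappa$ is its $X$-marginal.

Backward anchor sets and forward kernels are defined by exchanging $X$ and $Y$. Everything below applies to both orientations. We use three observations.

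- For one kernel, computing $E(\cdot,y)$ and $\kappa(\cdot\mid y)$ costs at most $Tk$ queries.
- If $y$ is a landmark, these are known for all kernels without further queries.
- $F(S,S')$ is known whenever $S,S'$ are anchor sets of opposite orientations.

A kernel is *$j$-spread* if $\nu(V)\le\theta$ whenever $|V|<2^j$. Every kernel is $0$-spread. A set $V$ is *heavy* if $|V|\le\alpha N/4$ and $\nu(V)\ge\alpha$. We modify kernels in two ways: a *tilt* adds a term $cC_S$ to $E$, and a *damping* adds the indicator of a heavy set to $\varphi$.

**Lemma 9.** *Let $\tau$ be a coupling, and measure $\mathrm{KL}(\tau\|\kappa)$ in nats. A tilt increases it by at most*
$$\min\{2|c|,\ -cF(\tau-\kappa,S)+c^2/2\}.$$
*A damping decreases it by at least $\alpha/3$.*

*Proof.* Adding $f$ to the exponent changes the divergence by
$$-\sum\tau f+\mathbb E_y\ln\sum_x\kappa(x\mid y)e^{f(x,y)}.$$
For a tilt, use $|C_S|\le1$ and Hoeffding's lemma. For $f=-1_V$, the change is at most $|V|/N-(1-e^{-1})\nu(V)\le-\alpha/3$. $\square$

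Take $\tau$ to be the product coupling. Then a kernel that starts at $\tau$ and has total tilt at most $\Lambda$ is damped at most $6\Lambda/\alpha$ times. This preserves the bound on $\varphi$.

Call the kernel (2) *$j$-admissible* if each $S_t$ comes with a $(j-1)$-spread forward kernel $\gamma_t$ such that $\|C_{S_t}-C_{\gamma_t}\|_\infty\le\alpha$. The next lemma handles a whole family of kernels at essentially the cost of one.

**Lemma 10.** *Let $1\le j\le J$, and let $\mathcal K$ be a family of $\exp(\mathrm{poly})$ $j$-admissible kernels. Using $N\cdot\mathrm{poly}$ queries in total, we can with high probability resolve every member: either certify correctly that it is $j$-spread, or exhibit a heavy set for it.*

*Proof.* It suffices to resolve half the family without error, and then repeat on the remainder. We carry out Steps 1–3 at each scale $r\in\{1,2,4,\dots,2^{j-1}\}$.

*Step 1: sampling.* Let $m=qr$, where $q=\mathrm{poly}$ is a large integer. Draw independent uniform points $x_1,\dots,x_m\in X$ and $y_1,\dots,y_m\in Y$.

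For each $\kappa\in\mathcal K$ and each $i$, choose the index $t$ with probability $|c_t|/\Lambda$. Put $\xi_i=\operatorname{sign}c_t$ and draw $u_i\sim\gamma_t(\cdot\mid x_i)$. With the remaining probability, put $\xi_i=0$ and choose $u_i$ arbitrarily. These variables are defined for all kernels but computed only when needed. Put
$$\nu_r=\frac1m\sum_l\kappa(\cdot\mid y_l),\qquad G\big((i,x),(u,l)\big)=\langle a(x_i,x),b(u,y_l)\rangle.$$

Take $q$ to be a large multiple of $(K\ell+\log|\mathcal K|)/\alpha^2$. Hoeffding's inequality, a union bound and admissibility give the following for every kernel.

- (E1) $\big|\frac\Lambda m\sum_i\xi_iG((i,x),(u_i,l))-E(x,y_l)\big|\le2\Lambda\alpha$ for all $x,l$.
- (E2) Any set of fewer than $r$ points contains $u_i$ for at most $(\theta+\alpha)m$ indices with $\xi_i\ne0$.
- (E3) $|\nu_r(V)-\nu(V)|\le\alpha$ whenever $|V|\le Kr$.

Among the indices with $\xi_i\ne0$, find the $r-1$ most frequent values of $u_i$ and reset their $\xi_i$ to zero. Each remaining value occurs at most $m/r=q$ times. With these new signs, define
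$$E_r(x,l)=\frac\Lambda m\sum_i\xi_iG\big((i,x),(u_i,l)\big).$$
By (E1) and (E2), $|E_r(x,l)-E(x,y_l)|\le\Lambda(3\alpha+\theta)\le1/2$.

*Step 2: learning.* The matrix $G$ is the same for all kernels. Run the learner of Lemma 4 on it, with $n=2mN$, $w=r^2$ and $\zeta=1/(2\Lambda)$. Define $\widehat E_r$ by replacing $G$ with $\widehat G$ in $E_r$.

Call a pair $(x,l)$ *bad* if $|\widehat E_r(x,l)-E(x,y_l)|>1$. Call $\kappa$ *predicted* if the bipartite graph of its bad pairs has no $r$ disjoint edges. Checking this for one kernel costs at most $2mTk$ queries.

Suppose $r$ disjoint bad pairs are found. For each such pair $(x,l)$ and each $i$, set
$$W\big((i,x),(u_i,l)\big)=\frac{\xi_i}{q}\operatorname{sign}\big(E(x,y_l)-\widehat E_r(x,l)\big),$$
and set all other entries to zero. Each row has at most one nonzero entry and each column has at most $q$. The total absolute mass is at most $mr/q=r^2$. Moreover,
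$$\langle W,G-\widehat G\rangle\ge\frac{m}{q\Lambda}\cdot\frac r2=\zeta w.$$
So $W$ is a witness.

Check independent uniform members of $\mathcal K$, updating whenever a witness is found. Stop when $20\ell^2$ consecutive members are predicted. Lemma 4 allows only $(N/r)\cdot\mathrm{poly}$ updates, and each check costs $r\cdot\mathrm{poly}$ queries. The total is $N\cdot\mathrm{poly}$.

A hypothesis that fails to predict more than a fraction $1/(2\ell)$ of $\mathcal K$ survives with probability at most $e^{-10\ell}$. At most $N^2$ hypotheses are tried. Hence, with high probability, at least half of $\mathcal K$ is predicted at every scale.

*Step 3: a short list of predictions.* We do not know $\widehat E_r$ for unchecked kernels, but we can list approximations to it. The matrix $\widehat E_r/\Lambda$ is an average of matrices $\xi\,\widehat G((i,\cdot),(u,\cdot))$ with entries in $[-1,1]$. There are $3mN$ such matrices, all known. By Hoeffding's inequality, some average of $O(\Lambda^2\ell)$ of them is within $1/\Lambda$ of $\widehat E_r/\Lambda$ entrywise. We thus have a known list of $\exp(\mathrm{poly})$ matrices $P$ with $\|P\|_\infty\le\Lambda$. For each kernel, the list contains a *close* matrix, meaning one with $\|P-\widehat E_r\|_\infty\le1$.

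For every kernel and every listed $P$, put $z_l(x)=e^{P(x,l)-\varphi(x)}\in[e^{-R},e^R]$. Given $V\subset X$, let $p_l$ be the probability measure on $X\setminus V$ proportional to $z_l$. Start with $V=\emptyset$. While some $x$ has
$$\frac1m\sum_lp_l(x)>\beta:=\frac{\alpha}{220r},$$
add it to $V$ and recompute the $p_l$. Each addition lowers $\frac1m\sum_l\ln z_l(X\setminus V)$ by at least $\beta$. This quantity stays in $[-R,R+\ell]$ while $V\ne X$. So the process stops with $|V|\le(2R+\ell)/\beta=Kr$. It uses no queries.

Define the *defect*
$$\Delta=\frac1m\sum_l\sum_x\big(\kappa(x\mid y_l)-110\,p_l(x)\big)_+.$$
Let $g(r)$ be the largest $\nu$-mass of a set of fewer than $r$ points, so $g(1)=0$. A set of fewer than $2r$ points has $\nu_r$-mass at most $\Delta+220r\beta$. By (E3), for every kernel and every listed $P$,
$$g(2r)\le\Delta+2\alpha.\tag{3}$$

Conversely, if $\kappa$ is predicted and $P$ is close, then
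$$\Delta\le\nu_r(V)+g(r)+2\alpha.\tag{4}$$
To see this, use König's theorem to cover the bad pairs by sets $Z\subset X$ and $Z'\subset\{1,\dots,m\}$ of total size less than $r$. Off this cover, $|P(x,l)-E(x,y_l)|\le2$. The fraction of indices $l$ that lie in $Z'$ or have $p_l(Z)>1/2$ is at most $1/q+2r\beta\le\alpha$. For every other $l$ and every $x\notin V\cup Z$,
$$\kappa(x\mid y_l)\le\frac{e^4z_l(x)}{z_l(X\setminus(V\cup Z))}\le2e^4p_l(x)\le110\,p_l(x).$$
Hence $\Delta\le\alpha+\nu_r(V)+\nu_r(Z)$, and (E3) gives (4).

*Step 4: testing all kernels at once.* At each scale, sample $\mathrm{poly}$ indices $l$ and make the points $y_l$ landmarks. Both $\nu_r(V)$ and $\Delta$ are averages over $l$ of numbers in $[0,1]$, and the sampled terms are now known. We obtain estimates within $\alpha$ for all kernels, scales and listed matrices. For each kernel, proceed as follows.

- If some estimate of $\nu_r(V)$ is at least $3\alpha$, output that $V$. It is heavy, because $\nu(V)\ge\alpha$ by (E3) and $|V|\le Kr\le\alpha N/4$.
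- Otherwise, if some estimated defect at scale $2^{j-1}$ is at most $8j\alpha$, certify the kernel. This is correct, because (3) gives $g(2^j)\le(8j+3)\alpha\le\theta$.

Suppose $\kappa$ is predicted at all scales and the first case does not apply. Then $\nu_r(V)\le4\alpha$ throughout. Applying (3) and (4) to close matrices gives $g(2r)\le g(r)+8\alpha$, so $g(2^{j-1})\le8(j-1)\alpha$. By (4), some defect at the last scale is at most $(8j-2)\alpha$, and the second case applies. Thus at least half the family is resolved. $\square$

**The Search Procedure.** Draw $k_0=O(\ell/\eta^2)$ uniform landmarks in each space. A *candidate* assigns a partner in the other space to each of them, giving a forward anchor set $S^+$ and a backward anchor set $S^-$. There are $N^{2k_0}$ candidates. Keep those with
$$|F(S^+,S^-)|\ge\varepsilon-\eta/2.$$
Let $k\ge k_0$ be a large multiple of $k_0\ell/\alpha^2$.

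Each candidate maintains kernels $\kappa_0,\dots,\kappa_J$, initially equal to the product coupling. They are forward for even indices and backward for odd indices. Write $S^{(j)}=S^+$ for even $j$ and $S^{(j)}=S^-$ for odd $j$. All candidates perform the following round together, at most $T$ times.

1. **Spread:** For each $j\ge1$, apply Lemma 10 to the family of all the kernels $\kappa_j$. Damp on the heavy sets found, and repeat until all are certified $j$-spread. This takes at most $6\Lambda/\alpha+1$ calls for each $j$.
2. **Sample:** Draw $k$ fresh uniform landmarks in each space. Sample their partners from $\kappa_j$ to obtain an anchor set $\tilde\kappa_j$ of the same orientation. By Hoeffding's inequality, $\|C_{\tilde\kappa_j}-C_{\kappa_j}\|_\infty\le\alpha$ for all candidates and all $j$. Put $\tilde\kappa_{-1}=S^-$.
3. **Compare:** Each candidate looks for $0\le j\le J$ and $-1\le i\le J$ with $|i-j|=1$ and
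$$|F(S^{(j)}-\tilde\kappa_j,\tilde\kappa_i)|>\eta.\tag{5}$$
If it finds such a pair, it tilts $\kappa_j$ by $\pm(\eta/2)C_{\tilde\kappa_i}$, with the sign of the expression in (5). Otherwise it *halts*.

Stop as soon as some candidate halts, and report failure if none does in $T$ rounds.

The quantities in (5) are known, because the orientations are opposite. For $j\ge1$, every tilt of $\kappa_j$ comes with a stored copy of $\kappa_{j\pm1}$, which is $(j-1)$-spread. Admissibility is therefore maintained. The total cost is $N\cdot\mathrm{poly}$.

**Proof of (ii).** Fix a coupling $\mu$ with $|F(\mu,\mu)|\ge\varepsilon$. If the partners were drawn from $\mu$, Hoeffding's inequality would give $\|C_{S^\pm}-C_\mu\|_\infty\le\eta/4$ with high probability. So some candidate satisfies these bounds, and it is kept.

Whenever (5) holds for this candidate, $F(\mu-\kappa_j,\tilde\kappa_i)$ has the same sign and has magnitude at least $\eta-\eta/4-\alpha\ge\eta/2$. By Lemma 9, the tilt lowers $\mathrm{KL}(\mu\|\kappa_j)$ by at least $\eta^2/8$. Dampings lower it as well. Each of these $J+1\le\ell$ divergences starts at no more than $\ln N\le\ell$. The candidate can therefore make at most $8\ell^2/\eta^2<T$ tilts, so some candidate halts.

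**Proof of (i).** Consider any candidate that halts, and put $f_i=F(\tilde\kappa_{i-1},\tilde\kappa_i)$. The failure of (5) for $(j,i)=(0,-1)$ gives $|f_0-F(S^+,S^-)|\le\eta$. For $0\le i<J$, both $f_i$ and $f_{i+1}$ are within $\eta$ of $F(S^{(i+1)},\tilde\kappa_i)$, since $S^{(i-1)}=S^{(i+1)}$. Hence
$$|F(\kappa_{J-1},\kappa_J)-F(S^+,S^-)|\le(2J+1)\eta+2\alpha.$$

Compute these two kernels in full, using at most $2NTk$ queries. From each, delete the mass on its $2^{J-1}-1$ heaviest target points, and call the results $\gamma,\pi$. This changes $F$ by at most $2\theta$. All remaining marginals are at most $2^{1-J}\le L/N$, where $L=16K/\alpha$. With $\varsigma=\operatorname{sign}F(S^+,S^-)$,
$$\varsigma F(\gamma,\pi)\ge\varepsilon-\eta/2-(2J+1)\eta-2\alpha-2\theta\ge\varepsilon/2.\qquad\square$$

### A.6 Proof of Theorem 3

First consider the setting of Section 2.2. Apply Lemma 4 to the entries of $a$ and $b$, with $I=X\times X$, $I'=Y\times Y$, $w=N^2/L^2$ and $\zeta=\varepsilon$. Let $\hat a(x,x')$ be the average of the learner's vectors at $(x,x')$ and $(x',x)$, and define $\hat b$ likewise. These symmetric arrays define $\widehat F$. The arrays
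$$\frac{a\oplus\hat a}{\sqrt2},\qquad\frac{b\oplus(-\hat b)}{\sqrt2}$$
take values in the unit ball and have form $(F-\widehat F)/2$. Each of their entries costs one query. Apply Proposition 5 to them.

If the search fails, then $|F(\mu,\mu)-\widehat F(\mu,\mu)|<2\varepsilon$ for all couplings, and we stop. Otherwise take the matrix
$$\big((x,x'),(y,y')\big)\longmapsto\varsigma w\,\gamma(x,y)\pi(x',y')$$
and average it over the swaps $x\leftrightarrow x'$ and $y\leftrightarrow y'$. The result $W$ has absolute row and column sums at most $w(L/N)^2=1$ and absolute mass at most $w$. Also
$$\langle W,G-\widehat G\rangle=\varsigma w(F-\widehat F)(\gamma,\pi)\ge\varepsilon w.$$
So $W$ is a witness. There are at most $4L^2\ln(2N^2)/\varepsilon^2=\mathrm{poly}$ updates, and the total cost is $N\cdot\mathrm{poly}$.

For GW, use the identity
$$(s-t)^2=4\Big\langle\tfrac12(s^2,\sqrt2s,1),\ \tfrac12(1,-\sqrt2t,t^2)\Big\rangle.$$
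Both vectors lie in the unit ball when $s,t\in[0,1]$. Rescaling $\varepsilon$ proves the upper bound for uniform measures on sets of equal size.

For general weights, divide $[0,1]$ into intervals of lengths $\mu_X(x)$, and also into $n=\lceil8N/\varepsilon\rceil$ equal cells. Label each cell by a point whose interval overlaps it, and pull back the distances to the cells. A uniform point of $[0,1]$ couples $\mu_X$ with the uniform measure on cells. The point and the cell's label disagree with probability at most $N/n$. Do the same for $Y$.

Gluing these two couplings to $\mu$ gives a known linear map $\mu\mapsto\mu'$ into couplings of the cells, with $|\mathrm{GW}(\mu)-\mathrm{GW}(\mu')|\le4N/n\le\varepsilon/2$. Apply the uniform case with accuracy $\varepsilon/2$.

For the lower bound, minimizing $\widehat{\mathrm{GW}}$ gives a $1/80$-matching. Apply Lemma 8 with $A'=A$ and $\rho=1$. Given the algorithm's coins, each answer carries at most one bit. Hence $\Omega(N\log N)$ queries are needed. $\square$

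### A.7 Proof of Corollary 2

For distances in $\{1/2,1\}$, the summary has $O(Nm+N\log N)$ bits. The lower bound follows from Theorem 1(a).

For the upper bound, we implement Proposition 5 with $L=1$ from two fresh batches of landmarks. A batch includes each point of each space independently with probability $p$, where $p^2N=\mathrm{poly}$. For a fixed permutation $Q$, the pairs $(x,Qx)$ with both ends in a batch form a random subset of density $p^2$. Their rows are known. By Hoeffding's inequality, they determine $C_Q$ within $\varepsilon/20$ entrywise, except with probability $O(N^2)e^{-\Omega(\varepsilon^2p^2N)}$.

Consider each sign $\varsigma$ and each uniform measure $S$ on $k_1=O(\log N/\varepsilon^2)$ pairs from the first batch. Choose a permutation $Q_{S,\varsigma}$ maximizing $\varsigma F(S,\cdot)$. There are at most $2N^{2k_1}$ such permutations, so the second batch estimates $C_Q$ within $\varepsilon/20$ for all of them. Maximize the estimated $|F(P,Q)|$ over these $Q$ and all permutations $P$. Return the maximizing pair and its sign if the estimate is at least $3\varepsilon/4$, and fail otherwise. Any returned pair satisfies (i).

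If some coupling has $|F(\mu,\mu)|\ge\varepsilon$, then $\varsigma F(P^*,Q^*)\ge\varepsilon$ for some sign and some permutations $P^*,Q^*$. With high probability, the first batch contains an $S$ with $\|C_S-C_{P^*}\|_\infty\le\varepsilon/20$. Then $\varsigma F(P^*,Q_{S,\varsigma})\ge0.9\varepsilon$, which proves (ii).

The loop in A.6 uses $\mathrm{poly}$ batches, each of size $\sqrt N\cdot\mathrm{poly}$ with high probability. All of them can be drawn in advance, independently in the two spaces. The decoder runs the loop with accuracy $\varepsilon/2$ and minimizes $\widehat{\mathrm{GW}}$. $\square$
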